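\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}

\title{The Geometry of Convex Deep Networks:\\ When Subdivision Collapses to a Single Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how many units a deep network (DN) needs to produce a prescribed partition or decision boundary exactly. We prove an inequality, valid for every ReLU network of any depth and with any real weights, between a count of faces of its output and the nonconvexity of its units. The inequality is strongest for \emph{convex units}, those with a convex or concave pre-activation. Networks of such units include differences of input-convex networks and the recent two-hidden-layer representations of all affine splines. For every spline that is linear on each ordering of the $n$ input coordinates, the face count determines the least number of convex units up to a power $1.71$ and a factor polynomial in $n$. Consequently, any network of convex units computing such a spline collapses, at polynomial cost, to a single max-affine layer. The power diagram of order $n/2$ on $n$ affinely independent centroids needs $(1-o(1))(3/2)^n$ convex units at every depth, although $O(n\log n)$ unrestricted units suffice. The decision boundary of a majority vote also needs exponentially many convex units.
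\end{abstract}

\section{Introduction}

A deep network (DN) with piecewise affine nonlinearities cuts its input space into regions and acts affinely on each. Balestriero and Baraniuk \cite{spline} described its layers as \emph{max-affine spline operators} (MASOs). Balestriero, Cosentino, Aazhang and Baraniuk \cite{source} then showed that one layer produces a \emph{power diagram} (PD) and that later layers subdivide its cells. Their formulas lead from the weights to the partition and the decision boundary. \emph{The reverse question is how many units a given partition costs, and which feature of subdivision makes it cheaper than a single layer.}

Without a limit on size, this question is settled. Every continuous affine spline is a ReLU network \cite{arora}, and two hidden layers suffice \cite{two,caterpillar}. Much less is known about size. Counting regions \cite{montufar,telgarsky} gives exponential bounds for shallow networks when the target has exponentially many pieces along a line. It says little about functions that only compare their inputs, such as the maximum or the median. For the maximum, Safran \cite{safran} proved lower bounds that are at most quadratic and weaken with depth. At unlimited depth, exponential bounds for combinatorial problems are known for \emph{input-convex} networks \cite{amos}, whose hidden and output weights are nonnegative \cite{hl,hs}. These arguments forbid subtraction, and subtraction can remove the obstruction they use \cite{twolp}. Indeed, every efficiently computable homogeneous spline with short integer slopes has a polynomial-size circuit on real inputs \cite{virtual}.

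In this paper we allow subtraction and unlimited depth, and we measure instead how far each unit is from being convex. Our contributions are the following.
\begin{enumerate}
\item We attach to a spline $f$ a normalized count of faces $\Lambda(f)$. We prove that every ReLU network computing $f$ satisfies $\sum_j(3/2)^{r_j}\ge\Lambda(f)$, where $r_j$ is the number of coordinates along which unit $j$ has an inflection (Sections~\ref{sec:unit} and~\ref{sec:ineq}).
\item For all splines that are linear on each ordering of the coordinates, we show that $\Lambda(f)$ determines the least number of convex units up to a polynomial. For these splines, depth gives convex units only a polynomial advantage over one MASO layer (Section~\ref{sec:collapse}).
\item We derive exponential bounds for higher-order PDs, the median and spanning trees. For the sum of the largest $n/2$ coordinates, we determine the trade-off between size and nonconvexity up to a constant in the exponent (Section~\ref{sec:examples}).
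\item In the classification setting, we bound the size from the decision boundary alone (Section~\ref{sec:boundary}).
\end{enumerate}

We do not obtain a superpolynomial bound for unrestricted networks. In particular, we do not decide whether the maximum has networks of constant depth and polynomial size. All results concern exact representation.

Several ingredients come from earlier work. Simplifying gates by restricting inputs is a standard method for Boolean circuits \cite{hastad}, and Safran \cite{safran} applies restrictions to ReLU networks. Grillo, Hertrich and Loho \cite{ghl} use alternating sums of set functions to bound depth, assuming that all hidden units break only along the hyperplanes $x_i=x_j$. We make no such assumption. The three expansions in Lemma~\ref{lem:sparse}, and the $3^n$ coefficients attached to them, come from switching theory \cite{davio,sasao}. Proofs are given in the appendix.

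\section{Background on Deep Networks and Convex Units}
\label{sec:dn}

A \emph{spline} is a continuous function that is affine on each cell of a finite polyhedral partition. A \emph{DN of size $s$} consists of units $z_1,\dots,z_s$ and an output $f$, given by
\begin{equation}
z_j=\relu(g_j),\qquad g_j=a_j+\sum_{i<j}W_{ji}z_i,\qquad f=a_0+\sum_{j=1}^s v_jz_j .
\label{eq:dn}
\end{equation}
Here the $a_j$ are affine functions of the input and all weights are arbitrary reals. This covers any depth and any skip connections. It also covers leaky-ReLU and absolute value, which are linear combinations of $g$ and $\relu(g)$.

\begin{defn}
Unit $j$ is a \textbf{convex unit} if $g_j$ is a convex or a concave function of the DN input. Coordinate $i$ is an \textbf{inflection coordinate} of a spline $g$ if, on some line parallel to the basis vector $e_i$, the function $g$ is neither convex nor concave. We write $r(g)$ for the number of inflection coordinates.
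\end{defn}

Convex units have $r(g_j)=0$, and they remain convex units after any affine substitution of the input. Three familiar kinds of network consist of convex units.

\textbf{Example 1:} A DN with all $W_{ji}\ge0$ and arbitrary signs $v_j$. This is a difference of two input-convex ReLU networks; architectures of this kind are studied in \cite{cdinn}.

\textbf{Example 2:} A MASO layer followed by a linear output. Each of its units is a maximum of $R$ affine \emph{pieces}. The identity $\max(m,\ell)=\ell+\relu(m-\ell)$ turns this maximum into a chain of $R-1$ units as in Example~1.

\textbf{Example 3:} The two-hidden-layer networks of \cite{two,caterpillar}. Their second-layer pre-activations are sums of an affine function and of ReLUs of affine functions.

Along a line, a convex unit switches on or off at most twice. Convex units therefore cannot compute the sawtooth functions of \cite{telgarsky} efficiently. This simple argument gives at most a quadratic bound for the splines considered next, which have at most $\binom n2$ breakpoints on any line.

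\section{Background on Higher-Order Power Diagrams and Order Splines}

Fix centroids $\mu_1,\dots,\mu_n\in\R^D$ and radii $\mathrm{rad}_1,\dots,\mathrm{rad}_n$. The \emph{PD of order $k$} \cite{aurenhammer} groups the points $x$ according to which $k$ centroids have the smallest Laguerre distances $\|x-\mu_i\|^2-\mathrm{rad}_i$. Equivalently, it records which $k$ of the affine functions
\begin{equation}
\ell_i(x)=\langle\mu_i,x\rangle+\tfrac12\big(\mathrm{rad}_i-\|\mu_i\|^2\big)
\label{eq:ell}
\end{equation}
are largest. Order $1$ gives the usual PD. Higher orders describe $k$-nearest-neighbor search and top-$k$ selection.

We write $[n]=\{1,\dots,n\}$ and identify a set $S\subseteq[n]$ with its indicator vector $y=\one_S$.

\begin{defn}
The \textbf{order spline} of a set function $F:\{0,1\}^n\to\R$ is
\begin{equation}
f_F(x)=\int_{-\infty}^{\infty}\Big(F(\{i:x_i>t\})-F(\{i:0>t\})\Big)\,dt .
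\label{eq:lovasz}
\end{equation}
\end{defn}

This is the Lov\'asz extension of $F-F(\emptyset)$ \cite{lovasz}. The order splines are exactly the functions that are linear on each cone $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$. They include every function built from the coordinates by maxima and minima, and the support function of every generalized permutohedron. The choice $F(S)=\min(|S|,k)$ gives $\mathrm{Top}_k(x)$, the sum of the $k$ largest coordinates. The linear regions of $\mathrm{Top}_k(\ell_1,\dots,\ell_n)$ are the cells of the PD of order $k$.

\section{Essential Faces of a Single Unit}
\label{sec:unit}

We first study one unit and then a whole DN. We work near the origin of $\R^n$; an affine substitution moves the analysis to any other point and frame.

\subsection{Mixed Differences}

Near the origin, a spline $h$ equals $h(0)+\bar h$, where
\[
\bar h(x)=\lim_{\varepsilon\downarrow0}\frac{h(\varepsilon x)-h(0)}{\varepsilon}
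\]
is a positively homogeneous spline. The coordinate hyperplanes cut $\R^n$ into $3^n$ \emph{faces}, indexed by sign vectors $w\in\{-,0,+\}^n$. Put $T(w)=\{i:w_i=0\}$.

Call a point $u$ with sign vector $w$ \emph{$C$-spread} if every nonzero $u_i$ satisfies $|u_i|\ge C\max(1,|u_{i+1}|,\dots,|u_n|)$. For $|T(w)|\ge2$, the \emph{mixed difference} of $h$ across $w$ is
\begin{equation}
c_w(h)=\sum_{R\subseteq T(w)}(-1)^{|T(w)\setminus R|}\,\bar h(u+\one_R).
\label{eq:cw}
\end{equation}

\begin{lemma}
\label{lem:defined}
For $C$ large enough in terms of $h$, the sum (\ref{eq:cw}) is the same for all $C$-spread points $u$ with sign vector $w$. This common value is linear in $h$ and vanishes when $h$ is affine.
\end{lemma}

\begin{defn}
A face $w$ with $|T(w)|\ge2$ is \textbf{essential} for $h$ if $c_w(h)\ne0$. We set
\[
\Lambda(h)=2^{-n}\cdot\#\{\text{essential faces of }h\}.
\]
\end{defn}

At an essential face, all the coordinates in $T(w)$ interact. The spline cannot be written there as a sum of terms that each ignore one of them.

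\subsection{Faces Created by a Unit}

A unit with pre-activation $g$ \emph{creates} the face $w$ if $w$ is essential for $\relu(g)$ but not for $g$.

\begin{thm}
\label{thm:unit}
A unit with pre-activation $g$ creates at most $2^{\,n-r(g)}\,3^{\,r(g)}$ faces. It creates none if $g(0)\neq0$.
\end{thm}

A convex unit thus creates at most $2^n$ of the $3^n$ faces, however many layers feed into it. The reason is that a convex or concave function of one variable that is flat at both ends is constant. Along each coordinate, the unit must therefore give up one of the three signs.

\section{Essential Faces of a Deep Network}

\subsection{The Size Inequality}
\label{sec:ineq}

Linear combinations create no essential faces, so every essential face of the output is created by some unit.

\begin{thm}
\label{thm:net}
Every DN (\ref{eq:dn}) whose output agrees with a spline $f$ near the origin satisfies
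\[
\sum_{j:\;g_j(0)=0}\left(\frac32\right)^{r(g_j)}\;\ge\;\Lambda(f).
\]
In particular, a DN of convex units has size at least $\Lambda(f)$.
\end{thm}

In the terminology of \cite{source}, the sum runs over the units whose edge $\{g_j=0\}$ passes through the origin.

\subsection{Collapse to a Single Layer}
\label{sec:collapse}

For order splines, the bound is always attained up to a polynomial. Let $s(f)$ be the least size of a DN of convex units computing $f$, at any depth. Let $M(f)$ be the least total number of pieces in one MASO layer that computes $f$ through a linear output.

\begin{thm}
\label{thm:char}
Let $n\ge2$ and $\gamma=\log_{3/2}2<1.71$. For an order spline $f$ on $\R^n$, put $U=(\Lambda(f)+1+n/2)^\gamma$. Then
\[
\Lambda(f)\le s(f)\le(n-1)\,U\qquad\text{and}\qquad s(f)\le M(f)\le n^2\,U .
\]
The upper bound on $s(f)$ is achieved with all $W_{ji}\ge0$.
\end{thm}

\begin{cor}
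\label{cor:collapse}
Suppose that a DN of size $s$ computes an order spline and that no pre-activation has an inflection coordinate. Then one MASO layer with at most $n^2(s+1+n/2)^{\gamma}$ pieces computes the same spline.
\end{cor}

The hidden units of the original DN may break along arbitrary hyperplanes and may cancel one another in any way. For order splines, subdivision can beat a single layer by more than a polynomial only by using inflections.

\subsection{Higher-Order Power Diagrams and Spanning Trees}
\label{sec:examples}

\begin{thm}
\label{thm:pd}
Consider the PD of order $k$ on $n$ affinely independent centroids, with $1\le k\le n-2$. Suppose that the output of a DN of $s$ convex units is affine on every cell but is not globally affine. Then
\[
s\ge2^{-k}\binom{n}{k-1}.
\]
If $n=2k$, then also $s\ge(1-16/n)(3/2)^n$. Likewise, the median of an odd number $n$ of inputs needs at least $(1-o(1))(3/2)^n$ convex units.
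\end{thm}

By contrast, a sorting network \cite{aks} computes $\mathrm{Top}_k$ and the median with $O(n\log n)$ unrestricted units, one per comparator. The next result interpolates between these extremes.

\begin{thm}
\label{thm:trade}
Let $n\ge32$ be even and $0\le r\le n$. Let $s_r$ be the least size of a DN computing $\mathrm{Top}_{n/2}$ in which every pre-activation has at most $r$ inflection coordinates. Then
\[
\tfrac12\,(3/2)^{\,n-r}\;\le\;s_r\;\le\;O\big(n^2\,(\sqrt3)^{\,n-r}\big).
\]
\end{thm}

Different units may use different coordinates. Hence every polynomial-size DN for $\mathrm{Top}_{n/2}$ contains a unit with an inflection along all but $O(\log n)$ coordinates.

For matroids, the essential faces have a direct combinatorial meaning.

\begin{cor}
\label{cor:matroid}
Let $f(x)$ be the maximum weight of a basis of a matroid on $[n]$. A face $w$ with $|T(w)|\ge2$ is essential exactly when contracting the elements marked $+$ and deleting those marked $-$ leaves a connected matroid. For spanning trees of the complete graph on an even number $m$ of vertices, $s(f)=2^{\Theta(m\log m)}$.
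\end{cor}

Unrestricted DNs solve the spanning tree problem with $O(m^3)$ units \cite{sering}.

\section{Geometry of a Decision Boundary}
\label{sec:boundary}

A classifier only needs the correct sign, which leaves much freedom in its output. Nevertheless, the corners of the decision boundary force essential faces.

Let $F:\{0,1\}^n\to\{0,1\}$ be monotone and nonconstant. We view it as a voting rule, with decision region
\[
\Omega_F=\big\{x\in\R^n:F(\{i:x_i>0\})=1\big\}.
\]
When $F(S)=1$, let $p(S)$ be the number of \emph{pivotal} voters, meaning those $i\in S$ with $F(S\setminus\{i\})=0$.

\begin{thm}
\label{thm:boundary}
If the set $\{f>0\}$ of a DN agrees with $\Omega_F$ near the origin, then
\[
\sum_{j}\left(\frac32\right)^{r(g_j)}\;\ge\;2^{-n}\sum_{S:\,F(S)=1}\big(2^{p(S)}-1-p(S)\big).
\]
\end{thm}

\begin{cor}
\label{cor:vote}
At every depth, the decision region of the majority vote of an odd number $n$ of voters needs $\Omega(2^{n/2}/\sqrt n)$ convex units. The region $\{x\in\R^{2m}:\max(x_{2i-1},x_{2i})>0\text{ for all }i\}$ needs at least $(5/4)^m-o(1)$ convex units.
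\end{cor}

By affine substitution, the same bounds hold for votes among linear classifiers with linearly independent normals. Unrestricted DNs realize the two regions with $O(n\log n)$ and $2m-1$ units, respectively.

\section{Conclusions}

A count of faces around one point bounds from below the size of any network of convex units, at any depth. For order splines it also bounds the size from above, and one MASO layer is optimal up to a polynomial. On these splines, the exponential savings of PD subdivision require units with inflections. Our argument gives nothing once a unit has inflections along nearly all coordinates, as can already happen in the second layer. Bounding the faces that such units can create together remains open.

\appendix

\section{Additional Geometric Insights}

A convex unit compares one convex function with zero. The lower bounds fail if a unit may compare two convex functions with each other. Indeed, $\relu(P-Q)=\max(P,Q)-Q$. By induction, every unit of any DN is then a difference of two convex functions built from affine functions, nonnegative combinations and binary maxima, with one maximum per unit \cite{tropical}. Theorem~\ref{thm:pd} shows that these maxima cannot be replaced by ReLUs at subexponential cost, even when the output may have arbitrary signs.

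\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:defined}: Sending a Coordinate to Infinity}

Let $h$ be a positively homogeneous spline, $i$ one of its coordinates, and $\sigma\in\{-,+\}$. Near $\sigma e_i$, the function $h$ is $h(\sigma e_i)$ plus a positively homogeneous spline of the displacement. Rescaling gives a constant $C$ and a positively homogeneous spline $D_i^\sigma h$ of the remaining coordinates such that
\begin{equation}
h(x+\sigma te_i)=t\,h(\sigma e_i)+(D_i^\sigma h)(x)\qquad\text{whenever }x_i=0\text{ and }t\ge C\|x\|_\infty .
\label{eq:D}
\end{equation}

\begin{lemma}
\label{lem:D}
The operator $D_i^\sigma$ is linear and has the following properties.
\begin{enumerate}
\item[(a)] $D_i^\sigma\relu(h)$ equals $D_i^\sigma h$, $0$ or $\relu(D_i^\sigma h)$, according as $h(\sigma e_i)$ is positive, negative or zero.
\item[(b)] If $h$ is independent of a coordinate $l\ne i$, then so is $D_i^\sigma h$.
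\item[(c)] If $l\ne i$ is not an inflection coordinate of $h$, then it is not one of $D_i^\sigma h$.
\item[(d)] If $i$ is not an inflection coordinate of $h$ and $h(e_i)=h(-e_i)=0$, then $h$ is independent of coordinate $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Linearity, (a) and (b) follow from (\ref{eq:D}) by taking $t$ large.

For (c), fix a line parallel to $e_l$. On it, $D_i^\sigma h$ is the pointwise limit of $x\mapsto h(x+\sigma te_i)-t\,h(\sigma e_i)$ as $t\to\infty$ through the integers. Each of these functions is convex or concave on the line. One of the two types occurs infinitely often, and the limit has that type.

For (d), equation (\ref{eq:D}) shows that on every line parallel to $e_i$, the function $h$ is eventually constant in both directions. It is therefore bounded on that line. A bounded convex or concave function on $\R$ is constant.
\end{proof}

For a word $w$ of length at most $n$, let $D_w$ apply $D_i^{w_i}$ for each $i$ with $w_i\neq0$, in increasing order of $i$. Let $w$ have length $n$, and let $u$ be a $C$-spread point with sign vector $w$, with $C$ large. Repeated use of (\ref{eq:D}) shows that $\bar h(u+x)-(D_w\bar h)(x)$ is constant over $x\in[0,1]^{T(w)}$. The alternating sum removes this constant, so
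\begin{equation}
c_w(h)=\sum_{R\subseteq T(w)}(-1)^{|T(w)\setminus R|}\,(D_w\bar h)(\one_R).
\label{eq:cD}
\end{equation}
The right-hand side is independent of $u$ and linear in $h$. It vanishes whenever $D_w\bar h$ is independent of some coordinate in $T(w)$, since the terms then cancel in pairs. As $|T(w)|\ge2$, it vanishes on constants and on each coordinate function, hence on all affine functions. \qed

\subsection{Proof of Theorem~\ref{thm:unit}: Single Unit}

If $g(0)\ne0$, then $\relu(g)$ equals $g$ or $0$ near the origin, and no face is created. Assume $g(0)=0$, so that $\overline{\relu(g)}=\relu(\bar g)$. The limit argument of Lemma~\ref{lem:D}(c) shows that every inflection coordinate of $\bar g$ is one of $g$.

Arrange the words in a ternary tree of depth $n$. At a node $v$ of length $i-1$, put $h_v=D_v\bar g$, and declare some of its children \emph{blocked}:
\begin{itemize}
\item the child $\sigma\in\{-,+\}$ is blocked if $h_v(\sigma e_i)\ne0$;
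\item the child $0$ is blocked if $h_v$ is independent of coordinate $i$.
\end{itemize}
If $i$ is not an inflection coordinate of $g$, then by Lemma~\ref{lem:D}(c) it is not one of $h_v$. By Lemma~\ref{lem:D}(d), at least one child of $v$ is then blocked. Hence at most $2^{n-r(g)}3^{r(g)}$ words of length $n$ have no blocked step.

It remains to show that a created face $w$ has no blocked step. Suppose first that some step of $w$ with sign $\pm$ is blocked, and take the earliest one. By Lemma~\ref{lem:D}(a), the operators before this step commute with $\relu$. At this step, the $\relu$ is replaced by the identity or by zero. Thus $D_w\relu(\bar g)$ equals $D_w\bar g$ or $0$. By (\ref{eq:cD}), $c_w(\relu(g))$ equals $c_w(g)$ or $0$, so $w$ is not created.

Otherwise, Lemma~\ref{lem:D}(a) gives $D_w\relu(\bar g)=\relu(D_w\bar g)$. If a step $w_i=0$ is blocked, then Lemma~\ref{lem:D}(b) makes this function independent of the coordinate $i\in T(w)$. Then $c_w(\relu(g))=0$, and again $w$ is not created. \qed

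\subsection{Proof of Theorem~\ref{thm:net}: Deep Network}

Let $w$ be essential for $f$. Since $c_w$ is linear and vanishes on affine functions, some unit has $c_w(z_j)\ne0$. Take the least such $j$. By (\ref{eq:dn}),
\[
c_w(g_j)=\sum_{i<j}W_{ji}\,c_w(z_i)=0,
\]
so unit $j$ creates $w$. Theorem~\ref{thm:unit} now gives
\[
2^n\Lambda(f)\le\sum_{j:\,g_j(0)=0}2^{n-r(g_j)}3^{r(g_j)} .
\]
Dividing by $2^n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:char} and Corollary~\ref{cor:collapse}: Collapse}

For a set function $F$ and any word $w\in\{-,0,+\}^n$, define a number $b_w(F)$ by treating each variable in turn. Set $y_i=0$ if $w_i=-$, and set $y_i=1$ if $w_i=+$. If $w_i=0$, take the value at $y_i=1$ minus the value at $y_i=0$.

\begin{lemma}
\label{lem:bc}
If $|T(w)|\ge2$, then $c_w(f_F)=b_w(F)$.
\end{lemma}

\begin{proof}
Both sides are linear in $F$ and vanish on constants. It suffices to treat $F=\prod_{i\in A}y_i$ with $A\ne\emptyset$, for which $f_F=\min_{i\in A}x_i$. For $i\in A$, the operator $D_i^-$ sends this minimum to $0$, and $D_i^+$ removes $i$ from $A$, an empty minimum being read as $0$. For $i\notin A$, both operators leave it unchanged. By (\ref{eq:cD}), $c_w(f_F)$ is $1$ if $T(w)\subseteq A$ and no element of $A$ is marked $-$, and it is $0$ otherwise. The same is true of $b_w(F)$.
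\end{proof}

A \emph{conjunction} is a set function $\prod_{i\in A}y_i\prod_{i\in B}(1-y_i)$ with $A\cap B=\emptyset$. Put
\[
L(F)=2^{-n}\cdot\#\{w:b_w(F)\ne0\}.
\]

\begin{lemma}
\label{lem:sparse}
Every $F$ is a linear combination of at most $L(F)^\gamma$ conjunctions.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, the function $F$ is a constant, and $L(F)$ is $0$ or $1$ according as this constant is zero or not.

For $n\ge1$, let $F_-$ and $F_+$ be the restrictions to $y_n=0$ and $y_n=1$, and let $F_0=F_+-F_-$. Splitting words by their last letter gives
\[
2L(F)=L(F_-)+L(F_0)+L(F_+).
\]
Any two of the three functions recover $F$, because
\[
F=(1-y_n)F_-+y_nF_+=F_-+y_nF_0=F_+-(1-y_n)F_0 .
\]
Let $a\le b\le c$ be their three values of $L$. Use the expansion containing the two functions with values $a$ and $b$. By induction, it gives at most $a^\gamma+b^\gamma$ conjunctions.

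The function $t\mapsto(1+t^\gamma)^{1/\gamma}$ is convex on $[0,1]$, being a norm of $(1,t)$. It equals $1$ at $t=0$ and $2^{1/\gamma}=3/2$ at $t=1$, so it is at most $1+t/2$. Taking $t=a/b$, with the case $b=0$ being trivial, we obtain
\[
a^\gamma+b^\gamma\le\Big(b+\frac a2\Big)^\gamma\le\Big(\frac{a+b+c}2\Big)^\gamma=L(F)^\gamma .\qedhere
\]
\end{proof}

Now let $f=f_F$. There are $2^n+n2^{n-1}$ words with $|T(w)|\le1$, so Lemma~\ref{lem:bc} gives $L(F)\le\Lambda(f)+1+n/2$. By Lemma~\ref{lem:sparse}, $f$ is a linear combination of the order splines of at most $U$ conjunctions.

Consider one conjunction with $A$ and $B$ nonempty, and put
\[
G=\max_{i\in B}x_i+\max_{i\in A}(-x_i).
\]
By (\ref{eq:lovasz}), its order spline is the length of the interval $\{t:\max_Bx_i\le t<\min_Ax_i\}$. This length is
\begin{equation}
\relu(-G)=\relu(G)-G .
\label{eq:conj}
\end{equation}
The chains of Example~2 compute the two maxima with $|A|+|B|-2$ units, and one more unit computes $\relu(G)$. This uses at most $n-1$ units, and all hidden weights are nonnegative.

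Alternatively, $\relu(G)$ is the maximum of $0$ and the $|A||B|$ differences $x_j-x_i$ with $i\in A$ and $j\in B$. So (\ref{eq:conj}) is a combination of three max-affine units with $(|A|+1)(|B|+1)\le n^2$ pieces in total.

If $A$ or $B$ is empty, the order spline is $-\max_Bx_i$, $-\max_A(-x_i)$ or $0$, and the same counts apply. Summing over the conjunctions proves both upper bounds. The inequality $\Lambda(f)\le s(f)$ is Theorem~\ref{thm:net}, and $s(f)\le M(f)$ is Example~2.

For Corollary~\ref{cor:collapse}, Theorem~\ref{thm:net} gives $\Lambda(f)\le s$, and we apply the bound on $M(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:pd}: Higher-Order Power Diagrams}

\textbf{Counting faces.} Let $w$ have $p$ plus signs, $q$ minus signs and $t\ge2$ zeros. By Lemma~\ref{lem:bc}, $c_w(\mathrm{Top}_k)$ is the $t$-th forward difference at $0$ of $j\mapsto\min(j+p,k)$. The second difference of this sequence is $-1$ at $j=k-p-1$ and $0$ elsewhere. Hence
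\[
|c_w(\mathrm{Top}_k)|=\binom{t-2}{k-p-1}.
\]
This is nonzero exactly when $p\le k-1$ and $q\le n-k-1$. These two conditions already imply $t\ge2$.

The essential faces with $p=k-1$ number
\[
\binom n{k-1}\big(2^{n-k+1}-(n-k+2)\big)\ge\binom n{k-1}2^{n-k},
\]
where we used $n-k\ge2$. Thus $\Lambda(\mathrm{Top}_k)\ge2^{-k}\binom n{k-1}$.

In a uniformly random word, each of $p$ and $q$ has mean $n/3$ and variance $2n/9$. By Chebyshev's inequality, each is at least $n/2$ with probability at most $8/n$. For even $n$, this gives
\begin{equation}
\Lambda(\mathrm{Top}_{n/2})\ge(1-16/n)(3/2)^n .
\label{eq:half}
\end{equation}

The median of $n=2m+1$ numbers is the order spline of the indicator of $|S|\ge m+1$. The same calculation, starting from first differences, gives $|c_w|=\binom{t-1}{m-p}$. This is nonzero exactly when $p,q\le m$. A fraction $1-o(1)$ of all words satisfies this condition and has $t\ge2$. Theorem~\ref{thm:net} gives the bound for the median.

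\textbf{Recovering the spline from the partition.} Since the centroids are affinely independent, the map $x\mapsto(\ell_i(x)-\ell_n(x))_{i<n}$ defined by (\ref{eq:ell}) is onto $\R^{n-1}$. Therefore every $k$-set $S$ has a full-dimensional cell. Moreover, the cells of $S$ and $S'=S-i+j$ share a facet in the hyperplane $\ell_i=\ell_j$.

Let $\alpha_S$ be the slope of the output $f$ on the cell of $S$, and put $\mu_S=\sum_{i\in S}\mu_i$. Continuity across the facet gives
\[
\alpha_S-\alpha_{S'}=\lambda_{SS'}(\mu_S-\mu_{S'})
\]
for a scalar $\lambda_{SS'}$. Two exchanges at $S$ that remove the same element, or add the same element, give three pairwise adjacent sets. Their vectors $\mu_S$ are affinely independent. Summing the last display around this triangle shows that its three scalars are equal.

Any two exchanges $(i,j)$ and $(i',j')$ at $S$ are linked in this way through $(i,j')$, and any two $k$-sets are joined by exchanges. All the scalars therefore equal one number $\lambda$. It follows that $f-\lambda\,\mathrm{Top}_k(\ell_1,\dots,\ell_n)$ is continuous with a single slope, hence affine. Since $f$ is not affine, $\lambda\ne0$.

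Choose an affine map $\varphi:\R^n\to\R^D$ with $\ell_i(\varphi(y))-\ell_n(\varphi(y))=y_i-y_n$ for all $i$. Then $f\circ\varphi$ is $\lambda\,\mathrm{Top}_k$ plus an affine function, and it is computed by $s$ convex units. Theorem~\ref{thm:net} gives $s\ge\Lambda(\mathrm{Top}_k)$. \qed

\subsection{Proof of Theorem~\ref{thm:trade}: Size and Inflections}

By Theorem~\ref{thm:net} and (\ref{eq:half}), $s_r(3/2)^r\ge\frac12(3/2)^n$ for $n\ge32$. This is the lower bound.

For the upper bound, sort the first $r$ coordinates into $x_{(1)}\ge\dots\ge x_{(r)}$ with at most $\binom r2$ comparators. Each comparator costs one unit, whose pre-activation is independent of the other coordinates $x'$.

Let $y'$ denote the last $n-r$ Boolean variables. Telescoping in $y_1+\dots+y_r$ writes $F(S)=\min(|S|,n/2)$ as
\[
F(y)=\sum_{i=0}^r\one[y_1+\dots+y_r\ge i]\;G_i(y'),
\]
where each $G_i$ is symmetric. The symmetric functions of two Boolean variables $a,b$ are spanned by $1$, $ab$ and $(1-a)(1-b)$. Pairing up the variables $y'$ thus writes each $G_i$ as a combination of at most $3^{\lceil(n-r)/2\rceil}$ conjunctions.

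For $i\ge1$, the $i$-th indicator becomes the condition $x_{(i)}>t$ in (\ref{eq:lovasz}). Each resulting term is therefore the order spline of a conjunction in the variables $(x_{(i)},x')$, or in $x'$ alone when $i=0$. The construction following (\ref{eq:conj}) computes it with at most $n$ units whose pre-activations are convex in these variables. Only the first $r$ input coordinates can then be inflection coordinates. The total size is at most
\[
\binom r2+(r+1)\,n\,3^{\lceil(n-r)/2\rceil},
\]
as required. \qed

\subsection{Proof of Corollary~\ref{cor:matroid}: Matroids}

By the greedy algorithm, $f$ is the order spline of the rank function \cite{lovasz}. By Lemma~\ref{lem:bc}, up to sign,
\[
c_w(f)=\sum_{R\subseteq T(w)}(-1)^{|R|}\operatorname{rank}_w(R),
\]
where $\operatorname{rank}_w$ is the rank function of the stated minor. Up to sign, this is Crapo's beta invariant. For a matroid with at least two elements, that invariant is nonzero exactly when the matroid is connected \cite{crapo}.

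For the complete graph we have $n=\binom m2$. Mark a perfect matching with $+$; there are $(m-1)!!$ choices. Mark every other edge with $0$ or $-$, uniformly and independently. The minor is the matroid of a loopless multigraph on $m/2$ vertices, in which pairs are adjacent independently with probability $15/16$. By a union bound, with probability $1-o(1)$ every two vertices have at least two common neighbors. The graph is then $2$-connected, so its matroid is connected. Hence
\[
s(f)\ge\Lambda(f)\ge(1-o(1))\,(m-1)!!\;2^{-m/2}=2^{\Omega(m\log m)} .
\]
Conversely, $f$ is a maximum of $m^{m-2}$ linear functions, so Example~2 gives $s(f)\le m^{m-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:boundary} and Corollary~\ref{cor:vote}: Decision Boundary}

The set $\Omega_F$ is an open cone with the origin on its boundary. By continuity $f(0)=0$, so $f=\bar f$ near the origin. Homogeneity then gives $\{\bar f>0\}=\Omega_F$, and $\bar f$ vanishes on the boundary of $\Omega_F$.

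Let $F(S)=1$, and let $T$ be a set of at least two pivotal voters of $S$. Let $w$ be $0$ on $T$, $+$ on $S\setminus T$, and $-$ outside $S$. Take any point $u$ with sign vector $w$.

The point $u+\one_T$ lies in $\Omega_F$. For $R\subsetneq T$, the point $u+\one_R$ does not, by monotonicity, because it loses a pivotal voter. However, $u+\one_R+\varepsilon\one_T$ lies in $\Omega_F$ for every $\varepsilon>0$. So $u+\one_R$ is a boundary point, and $\bar f$ vanishes there. In (\ref{eq:cw}) only the term $R=T$ remains, and it is positive. Thus $w$ is essential.

Distinct pairs $(S,T)$ give distinct faces. Each $S$ admits $2^{p(S)}-1-p(S)$ choices of $T$, and Theorem~\ref{thm:net} proves Theorem~\ref{thm:boundary}.

For majority with $n=2m+1$, every set of size $m+1$ has $p(S)=m+1$. The bound is therefore at least
\[
2^{-n}\binom n{m+1}\big(2^{m+1}-m-2\big)=\Omega\big(2^{n/2}/\sqrt n\big).
\]

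For the second region, a winning set meets each pair in one of three ways. Two of them contribute one pivotal voter, and the third contributes none. Hence $\sum_S2^{p(S)}=5^m$. There are $3^m$ winning sets, each with $p(S)\le m$, so the bound is at least
\[
(5/4)^m-(m+1)(3/4)^m .
\]
This proves the corollary. \qed

\end{document}
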